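\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\luk}{\L ukasiewicz}
\newcommand{\FP}{\mathcal{F}_{\mathbb{P}}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\Q}{\mathcal{Q}}

\begin{document}

\title[Sure loss of states of free product algebras]{The limits of probability axioms for product logic: states, linear axioms and sure loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how closely finite axioms can describe the integrals of product logic formulas. The states of Flaminio, Godo and Ugolini need not be integrals, and we measure the defect by the largest sure loss per unit of stake. We prove that any added linear axioms that hold for integrals and have $L$ terms in total leave a sure loss of at least $\exp(-O(\sqrt L\log L))$. On the other hand, one explicit linear axiom with $L$ terms and a semantic side condition reduces the loss to $\exp(-\Omega(\sqrt{L\log L}))$. For arbitrary axioms that hold for integrals and involve at most $N$ events at a time, the best attainable loss lies between $4^{-N}$ and $3^{-N}$, up to factors polynomial in $N$. The bounds hold on the free product algebra over any finite number $n\geq1$ of generators, with constants independent of $n$.
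\end{abstract}

\maketitle

\section{Introduction}

\luk, G\"odel and product logic are the three basic systems in H\'ajek's theory of logics of continuous t-norms \cite{H98}. In each of them a formula in $n$ variables defines a function $[0,1]^n\to[0,1]$, and its integral against a probability measure can be read as the probability of a many-valued event. A theory of \emph{states} seeks to describe these integrals by a few axioms.

For \luk\ logic, Mundici \cite{Mu} proposed normalization and additivity, and Kroupa \cite{Kr} and Panti \cite{Pa} showed that these linear axioms characterize integrals. Aguzzoli, Gerla and Marra \cite{AGM} obtained a characterization for G\"odel logic. For product logic, Flaminio, Godo and Ugolini \cite{FGU} introduced four axioms, S1--S4, and stated that they characterize integrals on the free $n$-generated product algebra. A corrigendum \cite{FGUc}, prompted by an example of Aguzzoli, withdrew their further claim that the state space is closed.

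The representation theorem itself also fails. There is a state with $s(x)=1/2$ and $s(x^2)=1/8$, so that $x$ has negative variance (Example \ref{ex:variance}). Indeed, the values of an integral on the powers of $x$ obey Hausdorff's moment conditions \cite{Ha}, which S1--S4 do not enforce. This raises the question of how far the axioms can be improved. Following de Finetti's betting interpretation (see \cite{KM} for the many-valued case), we judge a system of axioms by the largest sure loss, per unit of stake, that a state satisfying it can suffer. We obtain three results.

(1) We consider \emph{linear} axioms, such as S1--S3, possibly with side conditions. Let $\lambda_n(L)$ be the least loss that can be guaranteed on $n$ generators by adding linear axioms that hold for integrals and have $L$ terms in total. For all large $L$,
\[
e^{-C\sqrt L\,\log L}\ \le\ \lambda_n(L)\ \le\ e^{-\gamma\sqrt{L\log L}} .
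\]
Here and below, $C$ and $\gamma$ denote positive absolute constants. The lower bound allows arbitrary real coefficients and all substitution instances.

(2) We consider arbitrary conditions that hold for integrals, possibly nonlinear and infinite in number, each involving at most $N$ events. For $N\geq7$, the least loss $\nu_n(N)$ that they can guarantee satisfies
\[
\gamma N^{-4}\,4^{-N}\ \le\ \nu_n(N)\ \le\ CN^3\,3^{-N}.
\]
Thus loss $\varepsilon$ requires $\Theta(\log(1/\varepsilon))$ events per axiom, whereas a finite list of linear axioms requires $(\log(1/\varepsilon))^{2-o(1)}$ terms.

(3) We prove a transfer theorem that reduces bets on arbitrary product logic formulas to bets on the powers of a single formula. This is why the upper bounds do not depend on $n$.

Normalized sure loss is a standard measure of incoherence \cite{SSK}. The closest work to our one-variable analysis is that of Averkov and Scheiderer \cite{AS}, who give semidefinite descriptions of sums of nonnegative polynomials with few terms. We borrow their use of Schur polynomials. A related failure of local conditions, for interpolation by $3$-monotone functions, was found by Cibulka, Matou\v sek and Pat\'ak \cite{CMP}.

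Section \ref{sec:pre} fixes the definitions. Section \ref{sec:lower} constructs the states that give the lower bounds. Section \ref{sec:transfer} proves the transfer theorem, and Section \ref{sec:upper} uses it to complete the two main theorems. Two estimates on polynomials are proved in the appendix.

\section{Product functions, states and sure loss}\label{sec:pre}

The standard product algebra is $[0,1]$ with multiplication, $\min$, $\max$, the constants $0$ and $1$, and the residuum $a\to b$, which is $1$ if $a\le b$ and $b/a$ otherwise. We write $\neg a=a\to0$ and $a^0=1$. For $n\geq1$, the free product algebra $\FP(n)$ consists of the functions $[0,1]^n\to[0,1]$ obtained from the projections by these operations. We call its elements \emph{events}. We need the following standard properties.
\begin{itemize}
\item[(F1)] $f(t_1^\alpha,\dots,t_n^\alpha)=f(t_1,\dots,t_n)^\alpha$ for all $\alpha>0$.
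\item[(F2)] On $(0,1]$, the function $f(x,\dots,x)$ agrees with one of the polynomials $0,1,x,x^2,\dots$, which we denote by $f^\circ$.
\item[(F3)] If $v(t)=1$ whenever $u(t)=1$, then $u^k\le v$ for some $k$.
\item[(F4)] If $K$ is a prime lattice filter closed under multiplication, then the quotient $\FP(n)/K$ is a chain, in which $f\le g$ iff $f\to g\in K$.
\end{itemize}
The first two follow by induction on terms. The third combines the deduction theorem with standard completeness for finite theories \cite[Theorems 2.2.18 and 4.1.13]{H98}. For the fourth, see \cite[\S2.3]{H98}. Prime filters are always proper.

\begin{definition}[\cite{FGU}]
A \emph{state} of $\FP(n)$ is a map $s:\FP(n)\to[0,1]$ such that
\begin{itemize}
\item[S1.] $s(0)=0$ and $s(1)=1$;
\item[S2.] $s(f\wedge g)+s(f\vee g)=s(f)+s(g)$;
\item[S3.] $s(f)\le s(g)$ whenever $f\le g$;
\item[S4.] $s(\neg\neg f)=0$ whenever $f\neq0$ and $s(f)=0$.
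\end{itemize}
\end{definition}

By an \emph{integral} we mean a map $f\mapsto\int f\,{\rm d}\mu$, where $\mu$ is a Borel probability measure on $[0,1]^n$. Every integral is a state.

\begin{definition}
The \emph{sure loss} of a state $s$ is
\[
\loss(s)=\sup\ \inf_{t\in[0,1]^n}\ \sum_i c_i\bigl(f_i(t)-s(f_i)\bigr),
\]
where the supremum ranges over all finite families of events $f_i$ and real stakes $c_i$ with $\sum_i|c_i|\le1$.
\end{definition}

By separation in finite dimension, $\loss(s)\le\varepsilon$ iff, on every finite set of events and for every $\varepsilon'>\varepsilon$, some integral differs from $s$ by less than $\varepsilon'$. In particular, the states of loss zero are the states that are pointwise limits of integrals.

We compare two ways of strengthening S1--S4.

\begin{definition}
For $c=(c_1,\dots,c_L)\in\mathbb R^L$, the \emph{linear axiom} with coefficients $c$ is
\[
({\rm A}_c)\qquad \sum_{i=1}^Lc_i\,s(f_i)\geq0\quad\text{for all events $f_1,\dots,f_L$ with }\sum_{i=1}^Lc_if_i\geq0\text{ pointwise}.
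\]
A state is \emph{$N$-coherent} if on every set of at most $N$ events it agrees with some integral. With $s$ ranging over the states of $\FP(n)$, we put
\begin{align*}
\lambda_n(L)&=\inf_{c\in\mathbb R^L}\ \sup\{\loss(s)\mid s\text{ satisfies }({\rm A}_c)\},\\
\nu_n(N)&=\sup\{\loss(s)\mid s\text{ is $N$-coherent}\}.
\end{align*}
\end{definition}

\begin{remark}
These are the strongest sound axioms of their kinds. Consider a finite list of schemes $\sum_i c_is(f_i)\geq0$ with fixed coefficients, with or without side conditions on the events. A constant is written as a multiple of $s(1)$, and an equation as two inequalities. If the list holds for integrals, then each instance holds pointwise. So, for states, the list follows from $({\rm A}_c)$, where $c$ collects all its coefficients: the unused ones are placed on the event $0$.

Likewise, an $N$-coherent state satisfies every condition on the values of $N$ events that all integrals satisfy. This includes every formula of the modal logic of \cite{FGU} that is true for integrals and has at most $N$ distinct atomic modal subformulas.
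\end{remark}

From now on, a polynomial or power series is called \emph{nonnegative} if it is nonnegative on $[0,1]$. For a power series or Laurent series $p$, let $\|p\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

\begin{lemma}\label{lem:blaschke}
If $z_1,\dots,z_d\in(0,1)$ and $B(x)=\prod_i\frac{x-z_i}{1-z_ix}$, then $\|B\|\le1+\pi d$.
\end{lemma}
\begin{proof}
On the unit circle, $|B'|$ is a sum of $d$ Poisson kernels, so its mean is $d$. By Hardy's inequality \cite[\S3.6]{Du}, $\|B\|-|B(0)|$ is at most $\pi$ times this mean.
\end{proof}

\section{States that are not integrals}\label{sec:lower}

All our examples place a negative mass immediately to the right of $0$.

\begin{lemma}\label{lem:state}
Let $\Lambda$ be a linear functional on $\mathbb R[x]$ such that the sequence $(\Lambda(x^j))_{j\geq0}$ is positive and nonincreasing. Then $s_\Lambda(f)=\Lambda(f^\circ)/\Lambda(1)$ is a state of $\FP(n)$. If $\Lambda$ is extended by continuity to power series of finite norm, then for every nonzero nonnegative such series $p$,
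\[
\loss(s_\Lambda)\geq\frac{-\Lambda(p)}{\Lambda(1)\,\|p\|}.
\]
\end{lemma}
\begin{proof}
The map $f\mapsto f^\circ$ is a lattice homomorphism onto the chain $1>x>x^2>\dots>0$, which gives S1--S3. If $s_\Lambda(f)=0$, then $f^\circ=0$ and so $(\neg\neg f)^\circ=0$, which gives S4. For the inequality, use the first $M$ coefficients of $p/\|p\|$ as stakes on the powers of one generator, and let $M\to\infty$.
\end{proof}

\begin{example}\label{ex:variance}
For $\Lambda(q)=2q(1/4)-q(0)$ we get a state with $s(x)=1/2$ and $s(x^2)=1/8$. It is not an integral, since $s(x^2)<s(x)^2$. This contradicts Theorem 4.8 of \cite{FGU}. A step that fails there is Proposition 4.1: a monotone state need not have a monotone linear extension. Here $\Lambda((2x-1)^2)=-1/2$.
\end{example}

To satisfy more axioms we interpolate at Chebyshev nodes. Given $N\geq1$, let
\[
y_l=\sin^2\phi_l,\qquad \phi_l=\frac{(2l+1)\pi}{4(N+1)},\qquad 0\le l\le N,
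\]
be the zeros of $T_{N+1}(1-2x)$, and let $\psi_l(x)=\prod_{i\neq l}\frac{x-y_i}{y_l-y_i}$. Since $T_{N+1}(1-2\sin^2\phi)=\cos((2N+2)\phi)$, we have $\psi_l(0)=(-1)^l\cot\phi_l/(N+1)$ and
\begin{equation}\label{eq:nodes}
0<(-1)^l\psi_l(0)\le\frac4{\pi(2l+1)},\qquad y_0\geq\frac1{(2N+2)^2},\qquad \prod_ly_l=2^{-2N-1}.
\end{equation}

\begin{lemma}\label{lem:schur}
Let $E$ be a set of $N+1$ nonnegative integers. There are polynomials $\sigma_l$ with nonnegative coefficients and $\sigma_l(y_l)=1$ such that every polynomial $q$ with exponents in $E$ satisfies
\[
q(x)=\sum_{l=0}^Nq(y_l)\,\psi_l(x)\,\sigma_l(x).
\]
In particular, $|q(z)|\le6\sum_l|q(y_l)|$ for all complex $z$ with $|z|\le y_0/N$.
\end{lemma}
\begin{proof}
The determinant $\det(y_l^{\,j})_{0\le l\le N,\,j\in E}$ is the Vandermonde determinant times a Schur polynomial $S(y_0,\dots,y_N)$. The polynomial $S$ is nonzero and has nonnegative coefficients \cite[\S\S7.10, 7.15]{St}. Cramer's rule gives the identity with
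\[
\sigma_l(x)=S(y_0,\dots,y_{l-1},x,y_{l+1},\dots,y_N)/S(y_0,\dots,y_N).
\]
If $|z|\le y_0/N$, then $|\sigma_l(z)|\le1$ and $|\psi_l(z)|\le|\psi_l(0)|(1+1/N)^N\le6$.
\end{proof}

\subsection{Axioms on $N$ events}

\begin{proposition}\label{prop:lowerN}
For all $n,N\geq1$, some $N$-coherent state of $\FP(n)$ has sure loss at least $\gamma N^{-4}4^{-N}$.
\end{proposition}
\begin{proof}
Let $\Lambda(q)=\sum_{l\text{ even}}\psi_l(0)q(y_l)-q(0)$. If the exponents of $q$ lie in a set $E$ of size $N+1$, then Lemma \ref{lem:schur} gives
\[
\Lambda(q)=\sum_{l\text{ even}}\psi_l(0)(1-\sigma_l(0))\,q(y_l)+\sum_{l\text{ odd}}|\psi_l(0)|\,\sigma_l(0)\,q(y_l).
\]
The weights are nonnegative and depend only on $E$. In particular $\Lambda(1-x)\geq0$. Moreover, $\Lambda(1)=\sum_{l\text{ odd}}|\psi_l(0)|\in(0,N]$, so Lemma \ref{lem:state} applies.

Given $N$ events $f_i$, choose $E$ to contain $0$ and the exponents of the $f_i^\circ$. Divide the weights by $\Lambda(1)$ and place them at the points $(y_l,\dots,y_l)$. This gives a probability measure that represents $s_\Lambda$ on the $f_i$. Thus $s_\Lambda$ is $N$-coherent.

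Finally, let $p=\prod_{l\text{ even}}\bigl(\frac{x-y_l}{1-y_lx}\bigr)^2$. By Lemma \ref{lem:blaschke}, $\|p\|\le1+\pi(N+2)$. As the nodes increase,
\[
-\Lambda(p)=p(0)=\prod_{l\text{ even}}y_l^2\geq y_0\prod_ly_l .
\]
The claim follows from (\ref{eq:nodes}) and Lemma \ref{lem:state}.
\end{proof}

\subsection{Linear axioms}

Against a linear axiom with $L$ terms, about $\sqrt L$ heavy atoms are enough to hide the negative mass, provided that their positions are chosen at random.

\begin{proposition}\label{prop:lowerL}
Let $n\geq1$, $L\geq100$ and $c\in\mathbb R^L$. Some state of $\FP(n)$ satisfies $({\rm A}_c)$ and has sure loss at least $L^{-301\lceil\sqrt L\rceil}$.
\end{proposition}
\begin{proof}
Put $k=\lceil\sqrt L\rceil$ and $\delta=L^{-100}$. Let $\mathcal P$ be the set of polynomials $\sum_{i\in I}c_ix^{k_i}$, with $I\subseteq\{1,\dots,L\}$ and integers $k_i\geq0$. For $q\in\mathcal P$, let $\tilde q$ be the part of $q$ of degree less than $5k$. There are at most $(5k+1)^L\le L^L$ polynomials $\tilde q$.

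\begin{fact}\label{fact:random}
There are $t_1,\dots,t_k\in[\delta,L\delta]$ such that $\max_i|\tilde q(t_i)|\geq2\delta^k|q(0)|$ for every $q\in\mathcal P$.
\end{fact}
\begin{proof}[Proof of Fact \ref{fact:random}]
Let $t_i=\delta\xi_i$, where the $\xi_i$ are independent and $\xi_i$ is uniform on $[2i,2i+1]$. Fix $\tilde q$ with $\tilde q(0)\neq0$, and write
\[
\tilde q(\delta\xi)/\tilde q(0)=\prod_z(1-\xi/z).
\]
The product runs over fewer than $5k$ complex zeros, counted with multiplicity. For each of them,
\[
|1-\xi_i/z|\geq\frac{|z-\xi_i|}{|z-\xi_i|+\xi_i}\geq\frac{\min(1,|z-\xi_i|)}{2k+2}\geq\frac{2\min(1,|z-\xi_i|)}{L}.
\]
Call $z$ \emph{near} $i$ if $\operatorname{Re}z\in[2i-\frac12,2i+\frac32)$. A zero that is not near $i$ contributes a factor at least $1/L$ at $\xi_i$. The strips are disjoint, so at least $k/2$ indices have at most ten near zeros.

For such an index, $\xi_i$ is at distance at least $L^{-9k}$ from all its near zeros, except with probability at most $20L^{-9k}\le L^{-8k}$. When this happens, the product has modulus at least $L^{-90k-5k}\geq2\delta^k$. By independence, the required inequality fails for $\tilde q$ with probability at most $L^{-4k^2}\le L^{-4L}$. A union bound over all $\tilde q$ proves the fact.
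\end{proof}

Take the nodes $y_l$ for $N=L$, and define
\[
\Lambda(q)=\sum_{i=1}^kq(t_i)+\delta^{4k}\sum_{l=0}^Lq(y_l)-\delta^kq(0).
\]
Since $\Lambda(1-x)\geq1-t_1-\delta^k>0$, Lemma \ref{lem:state} applies. If $\sum_ic_if_i\geq0$, then $q=\sum_ic_if_i^\circ$ is a nonnegative member of $\mathcal P$. To prove $({\rm A}_c)$ we show that $\Lambda(q)\geq0$ for every such $q$.

This is clear if $\sum_lq(y_l)\geq\delta^{-3k}q(0)$. Otherwise, since $y_0/L\geq L^{-4}$, Lemma \ref{lem:schur} gives $|q(z)|\le6\delta^{-3k}q(0)$ for $|z|\le L^{-4}$. Cauchy's estimates then yield
\[
|q(t_i)-\tilde q(t_i)|\le6\delta^{-3k}q(0)\sum_{j\geq5k}(L^5\delta)^j\le12L^{-175k}q(0)\le\delta^kq(0).
\]
By Fact \ref{fact:random}, $q(t_i)=|q(t_i)|\geq\delta^kq(0)$ for some $i$. Hence $\Lambda(q)\geq0$ again.

Now let $p=\prod_i(x-t_i)^2$. Then $0\le p\le1$ on $[0,1]$, $p(0)\geq\delta^{2k}$ and $\|p\|\le4^k$. Therefore
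\[
\Lambda(p)\le(L+1)\delta^{4k}-\delta^{3k}\le-\delta^{3k}/2 .
\]
As $\Lambda(1)\le k$, the sure loss is at least $\delta^{3k}/(2k4^k)\geq L^{-301k}$.
\end{proof}

\section{Reduction to one variable}\label{sec:transfer}

The examples above live on the diagonal of the cube. We now show that upper bounds can also be proved in one variable.

\begin{definition}
A \emph{test family} is a set $\Q$ of nonnegative polynomials that vanish at $1$, containing $x^j(1-x)^2$ for every $j\geq0$. A linear functional $\Lambda$ on $\mathbb R[x]$ is \emph{admissible} for $\Q$ if $\Lambda(1)=1$, the sequence $\Lambda(x^j)$ is nonincreasing with limit $0$, and $\Lambda\geq0$ on $\Q$. We write $\varepsilon(\Q)$ for the least $\varepsilon\geq0$ such that $\Lambda(p)\geq-\varepsilon\|p\|$ for every admissible $\Lambda$ and every nonnegative polynomial $p$.
\end{definition}

For admissible $\Lambda$, the numbers $m_j=\Lambda(x^j-x^{j+1})$ satisfy
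\begin{equation}\label{eq:masses}
m_0\geq m_1\geq\dots\geq0,\qquad\sum_jm_j=1,\qquad\text{and so}\quad m_j\le\frac1{j+1}.
\end{equation}

\begin{theorem}[Transfer]\label{thm:transfer}
Let $\Q$ be a test family, and let $s$ be a state of $\FP(n)$ such that
\begin{itemize}
\item[(T1)] $s(f)-s(fu)\le s(g)-s(gu)$ for all events $u$ and $f\le g$;
\item[(T2)] $\sum_jq_j\,s(hg^j)\geq0$ for all events $g,h$ and all $\sum_jq_jx^j\in\Q$.
\end{itemize}
Then $\loss(s)\le2\varepsilon(\Q)$.
\end{theorem}

Fix such $s$ and $\Q$. The proof needs three lemmas. Let $X$ be the set of prime lattice filters of $\FP(n)$, a compact subset of $\{0,1\}^{\FP(n)}$, and let $[f]=\{F\in X\mid f\in F\}$. The map $f\mapsto[f]$ is a lattice embedding. By S1 and S2, the assignment $[f]\mapsto s(f)$ extends to an additive function on the algebra of sets generated by the $[f]$ \cite{Pe}. By S3 this function is nonnegative. The sets of this algebra are clopen, so we obtain a probability measure $\rho$ on $X$ with $\rho[f]=s(f)$.

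For $F\in X$, let
\[
K(F)=\{u\mid u^k\in F\text{ for all }k\geq1\}.
\]
Since $(uv)^k\geq u^{2k}\wedge v^{2k}$ and $(u\vee v)^k=u^k\vee v^k$, this is a prime filter closed under multiplication. Let $C_F$ be the chain $\FP(n)/K(F)$. Call $F$ \emph{regular} if $fu\in F$ whenever $f\in F$ and $u\in K(F)$. If $F$ is regular, $f\in F$ and $f\le g$ in $C_F$, then $g\in F$, because $g\geq f\cdot(f\to g)$.

\begin{lemma}\label{lem:regular}
Almost every $F$ is regular.
\end{lemma}
\begin{proof}
Fix $f$ and $u$, and put $f_k=f\wedge u^k$. If $f\in F$, $u\in K(F)$ and $fu\notin F$, then $F\in[f_k]\setminus[f_ku]$ for every $k$. By (T1), this set has measure at most $s(u^k)-s(u^{k+1})$, which tends to $0$. There are only countably many pairs $f,u$.
\end{proof}

Let $X_u=\{F\mid u\in K(F)\}$, and let $\mathcal I$ be the $\sigma$-algebra generated by these sets.

\begin{lemma}\label{lem:local}
If $U\in\mathcal I$, $g$ is an event and $q\in\Q$, then $\sum_jq_j\,\rho(U\cap[g^j])\geq0$.
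\end{lemma}
\begin{proof}
The sets $X_u$ form a lattice containing $\emptyset$ and $X$. The algebra they generate thus consists of finite disjoint unions of sets $X_u\setminus X_v$. By the monotone class theorem, we may assume $U=X_u\setminus X_v$. By (T2), the functions
\[
\Phi_k=\sum_jq_j\,\mathbf 1_{[u^k(g\vee v^k)^j]}
\]
have nonnegative integral. Let $F$ be regular and $k$ large. If $F\notin X_u$, then $\Phi_k(F)=0$. If $F\in X_u\cap X_v$, then $\Phi_k(F)=q(1)=0$. If $F\in U$, then regularity and primeness give
\[
u^k(g\vee v^k)^j\in F\iff g^j\vee v^{kj}\in F\iff g^j\in F .
\]
So $\Phi_k\to\sum_jq_j\mathbf 1_{U\cap[g^j]}$ almost everywhere, and bounded convergence gives the claim.
\end{proof}

\begin{lemma}\label{lem:types}
Fix finitely many events $f_i$, an integer $M\geq1$ and $F\in X$. There are an event $g$ and exponents $k_i\in\{0,1,\dots,\infty\}$ such that, for each $i$, one of the following holds in $C_F$:
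\begin{itemize}
\item[(a)] $k_i<\infty$ and $f_i=g^{k_i}$;
\item[(b)] $M\le k_i<\infty$ and $g^{k_i+1}\le f_i\le g^{k_i}$;
\item[(c)] $k_i=\infty$ and $f_i\le g^k$ for all $k$.
\end{itemize}
Moreover, either $0<g<1$ in $C_F$, or $g$ is the event $0$ and every $k_i$ is $0$ or $\infty$.
\end{lemma}
\begin{proof}
We work in $C_F$. If every $f_i$ is $0$ or $1$, take $g=0$. Otherwise let $f>0$ be the largest of the $f_i$ that are less than $1$.

Suppose that $C_F\setminus\{1\}$ has a largest element $g$. If (c) fails for $f_i$, then $g^{k+1}<f_i\le g^k$ for some $k\geq0$. As $f_i=g^k(g^k\to f_i)$, the element $g^k\to f_i$ exceeds $g$. It therefore equals $1$, and (a) holds.

Suppose that there is no such element. Given $w<1$, choose $w'$ with $w<w'<1$. Since $w'(w'\to w)=w$, the larger of $w'$ and $w'\to w$ is less than $1$ and has square at least $w$. Iterating from $w=f$, we find $g<1$ with $g^M\geq f$. Then each $f_i$ is equal to $1=g^0$ or satisfies (b) or (c).
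\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:transfer}]
Suppose that $\sum_ic_if_i\geq0$ pointwise and $\sum_i|c_i|\le1$. We show that $\sum_ic_is(f_i)\geq-\varepsilon(\Q)$. This suffices: any payoff with total stake at most $1$ becomes nonnegative on subtracting its infimum, and this adds a stake of size at most $1$ on the event $1$.

Fix $M$. There are countably many choices of $g$, of the $k_i$ and of the alternatives in Lemma \ref{lem:types}. By (F4), the set of $F$ for which a given choice works belongs to $\mathcal I$. Hence $X$ has a countable partition into sets $U\in\mathcal I$, on each of which one choice works. Fix such a set with $\rho(U)>0$, and put
\[
p(x)=\sum_{k_i<\infty}c_ix^{k_i}.
\]

We claim that $p\geq-1/M$ on $[0,1]$. Take $F\in U$ and an integer $R\geq1$. Let $u\in K(F)$ be the meet of the implications that express the relations (a) and (b), and the relations $f_i\le g^R$ in case (c). If $g=0$, then (F3) with $v=0$ gives a point $t$ with $u(t)=1$, and $p$ is the constant $\sum_ic_if_i(t)\geq0$. Otherwise $g\vee\neg g\notin K(F)$, so (F3) gives a point $t$ with $u(t)=1$ and $0<g(t)<1$. By (F1), we can make $g(t)$ equal to any prescribed $x\in(0,1)$. Since $x^k-x^{k+1}\le1/M$ for $k\geq M$,
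\[
0\le\sum_ic_if_i(t)\le p(x)+1/M+x^R .
\]
Letting $R\to\infty$ proves the claim.

Define $\Lambda(x^j)=\rho(U\cap[g^j])/\rho(U)$. These numbers decrease to $0$, because $U\cap X_g=\emptyset$. So $\Lambda$ is admissible by Lemma \ref{lem:local}. By Lemma \ref{lem:regular}, the number $\rho(U\cap[f_i])/\rho(U)$ equals $\Lambda(x^{k_i})$ in case (a) and $0$ in case (c). In case (b) it differs from $\Lambda(x^{k_i})$ by at most $m_{k_i}\le1/M$. Applying the definition of $\varepsilon(\Q)$ to $p+1/M$, we get
\[
\sum_ic_i\,\frac{\rho(U\cap[f_i])}{\rho(U)}\geq\Lambda(p)-\frac1M\geq-\Bigl(1+\frac1M\Bigr)\varepsilon(\Q)-\frac2M .
\]
Multiply by $\rho(U)$, sum over the partition, and let $M\to\infty$.
\end{proof}

\section{Axioms with small sure loss}\label{sec:upper}

Let $\Q_N$ be the set of nonnegative polynomials that vanish at $1$ and have at most $N$ nonzero coefficients. Let $\Q_N^{\mathbb Z}$ consist of those whose coefficients are integers of absolute value less than $2^N$. For $N\geq3$, both are test families.

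\begin{proposition}\label{prop:integer}
For all $N\geq3$, $\varepsilon(\Q_N^{\mathbb Z})\le Ce^{-\gamma N}$.
\end{proposition}
\begin{proof}
See Appendix A.
\end{proof}

\begin{theorem}[Linear axioms]\label{thm:linear}
There are absolute constants $C,\gamma,L_0>0$ such that, for all $n\geq1$ and $L\geq L_0$,
\[
e^{-C\sqrt L\,\log L}\le\lambda_n(L)\le e^{-\gamma\sqrt{L\log L}}.
\]
The upper bound is achieved by an integer vector $c$ that does not depend on $n$.
\end{theorem}
\begin{proof}
The lower bound is Proposition \ref{prop:lowerL}. For the upper bound, let $N\geq4$ and let $c$ list the numbers
\[
\pm\,aN^l,\qquad 1\le a\le3N,\quad 0\le l<\lceil N/\log_2N\rceil,
\]
with one entry for each sign and each pair $(a,l)$. Its length is $O(N^2/\log N)$.

We claim that any integers $q_1,\dots,q_N$ of absolute value less than $2^N$ are the sums of pairwise disjoint sets of entries of $c$. Write $q_j=\sum_ld_{jl}N^l$ with integers $|d_{jl}|<N$, and fix $l$. For $j=1,\dots,N$ in turn, choose $a_j,b_j\in\{1,\dots,3N\}$ with $a_j-b_j=d_{jl}$, keeping the $a_j$ distinct and the $b_j$ distinct. This is possible, since more than $2N$ pairs have the required difference and at most $2(N-1)$ are excluded. Assign the entries $a_jN^l$ and $-b_jN^l$ to $q_j$. This proves the claim.

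Thus, for states, $({\rm A}_c)$ implies every pointwise valid inequality with at most $N$ such coefficients. These include (T1), and (T2) for $\Q_N^{\mathbb Z}$. By Theorem \ref{thm:transfer} and Proposition \ref{prop:integer}, a state satisfying $({\rm A}_c)$ has loss at most $2Ce^{-\gamma N}$. For large $L$, choose $N$ of order $\sqrt{L\log L}$ so that $c$ has at most $L$ entries, and pad $c$ with zeros.
\end{proof}

When the coefficients are unrestricted, a finer argument gives an explicit base.

\begin{proposition}\label{prop:three}
For all $N\geq7$, $\varepsilon(\Q_N)\le CN^33^{-N}$.
\end{proposition}
\begin{proof}
See Appendix A.
\end{proof}

\begin{theorem}[Axioms on $N$ events]\label{thm:arity}
There are absolute constants $C,\gamma>0$ such that, for all $n\geq1$ and $N\geq7$,
\[
\gamma N^{-4}4^{-N}\le\nu_n(N)\le CN^33^{-N}.
\]
\end{theorem}
\begin{proof}
The lower bound is Proposition \ref{prop:lowerN}. The inequalities (T1), and (T2) for $\Q_N$, hold for integrals and involve at most $N$ events. So they hold for $N$-coherent states. Apply Theorem \ref{thm:transfer} and Proposition \ref{prop:three}.
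\end{proof}

\begin{remark}
For $N=2r+2$, the upper bound of Theorem \ref{thm:arity} is achieved by adding (T1) and one nonlinear scheme to S1--S4. The scheme says that, for all events $g$ and $h$, the matrices
\[
\bigl(s(hg^{i+j})\bigr)_{0\le i,j\le r}\quad\text{and}\quad\bigl(s(hg^{i+j})-s(hg^{i+j+1})\bigr)_{0\le i,j\le r}
\]
are positive semidefinite. Indeed, by \cite[Theorem 3.9]{AS}, every nonnegative polynomial with at most $2r+2$ terms is a sum of polynomials $x^kq^2$ and $x^k(1-x)q^2$ with $\deg q\le r$. So the scheme implies (T2) for $\Q_N$. By Theorem \ref{thm:linear}, a finite list of sound linear axioms needs $\Omega(N^2/\log^2N)$ terms to give the same guarantee.
\end{remark}

\section{Conclusions and future work}

Axioms of bounded size can only approximate the integrals of product logic formulas, and the quality of the approximation is essentially independent of the number of variables. To guarantee a sure loss of at most $e^{-m}$, one needs $\Theta(m)$ events per axiom. With linear axioms, the total number of terms needed lies between $\Omega(m^2/\log^2m)$ and $O(m^2/\log m)$.

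Two gaps remain. The exponents in Theorem \ref{thm:linear} differ by a factor of order $\sqrt{\log L}$. Also, Theorem \ref{thm:arity} places the limit points of $\nu_n(N)^{-1/N}$ in $[3,4]$, but we do not know whether the limit exists or what its value is.

\appendix
\section{Proofs}

In both proofs, $\Lambda$ is admissible for the family in question, and $p$ is a nonnegative polynomial with $\|p\|\le1$. We split $p$ by a partition of unity and approximate each piece by a polynomial with few terms.

\subsection*{Proof of Proposition \ref{prop:integer}}

Let $r\geq3$. We show that $\Lambda(p)\geq-142\cdot2^{-r}$ whenever $N\geq C_0r$, for a suitable absolute constant $C_0$. This proves the proposition, since $\varepsilon(\Q)\le1$ always holds. Let
\[
H(y)=\sum_{k>r}\binom{2r+1}ky^k(1-y)^{2r+1-k}.
\]
This binomial tail increases from $0$ to $1$ on $[0,1]$. It satisfies $1-H(y)=H(1-y)$ and $H(y)\le\binom{2r+1}{r+1}y^{r+1}\le4^ry^{r+1}$. We use the following triples $(y,W,E)$:
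\begin{align*}
&y=x, &&W=1-H(y), &&E=1-y;\\
&y=x^{2^i}\ \ (i\geq0), &&W=H(y)-H(y^2), &&E=y-y^2.
\end{align*}
In each case $W\geq0$, and $W$ and $W/E$ are integer polynomials in $y$ of degree at most $4r+2$ and norm $2^{O(r)}$.

Fix a triple. Regard a polynomial $f(x)$ as a function of $y$, and let $Tf$ be its Taylor polynomial of degree less than $64r$. The expansion is at $y=0$ for the first triple and at $y=1/2$ for the others. We claim that
\begin{equation}\label{eq:taylor}
\|f\|\le1\quad\text{implies}\quad \|Tf\|\le2^{O(r)}\ \text{ and }\ W\,|f-Tf|\le2^{-r}E\ \text{ on }[0,1].
\end{equation}
For the first triple, $\|Tf\|\le1$ and
\[
W|f-Tf|\le4^rE^{r+1}y^{64r}\le4^rE^{r+1}e^{-64rE}\le16^{-r}E .
\]
For the others, put $v=2y-1$ and $w=1-v^2=4E$. The function $f(y^{1/2^i})$ is analytic and bounded by $1$ for complex $|v|<1$. So its Taylor coefficients in $v$ have modulus at most $1$. This bounds $\|Tf\|$, and for $0<y<1$ it gives
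\[
|f-Tf|\le\frac{|v|^{64r}}{1-|v|}\le\frac{2e^{-32rw}}{w}.
\]
Also $W\le4^r\min(y,2-2y)^{r+1}\le4^rw^{r+1}$. Since $w^{r-1}e^{-32rw}\le64^{1-r}$, we get $W|f-Tf|\le512\cdot16^{-r}E\le2^{-r}E$. This proves (\ref{eq:taylor}).

It follows that the polynomials
\[
2^{-r}E+W\,Tp\qquad\text{and}\qquad 2^{-r}E\pm W\,(x^k-Tx^k)\quad(k\geq0)
\]
are nonnegative. Each has the form $q=q_0+E\,S(y)$, where $q_0\in\{0,\pm x^kW\}$, $\deg S<70r$ and $\|S\|\le2^{O(r)}$. Round the coefficients of $S$ upwards to multiples of $4^{-r}$, obtaining $q'\geq q$. Then $4^rq'$ vanishes at $1$ and has $O(r)$ nonzero coefficients, all integers of size $2^{O(r)}$. For suitable $C_0$ it belongs to $\Q_N^{\mathbb Z}$, so $\Lambda(q')\geq0$. By (\ref{eq:masses}), $0\le\Lambda(y^lE)\le\Lambda(E)$ for all $l\geq0$. Hence
\[
\Lambda(q)\geq-70r\,4^{-r}\Lambda(E)\geq-70\cdot2^{-r}\Lambda(E).
\]
Thus $-\Lambda(W\,Tp)$ and all the numbers $|\Lambda(W(x^k-Tx^k))|$ are at most $71\cdot2^{-r}\Lambda(E)$. As $T$ is linear and $\|p\|\le1$, we get $\Lambda(Wp)\geq-142\cdot2^{-r}\Lambda(E)$.

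Sum this over the first triple and those with $i<I$. The sums telescope, giving
\[
\Lambda\bigl((1-H(x^{2^I}))\,p\bigr)\geq-142\cdot2^{-r}.
\]
Since $H(0)=0$ and $\Lambda(x^j)\to0$, the left side tends to $\Lambda(p)$ as $I\to\infty$. \qed

\subsection*{Proof of Proposition \ref{prop:three}}

Let $d=N-4\geq3$ and $\theta=2(d-1)/(d+1)$, so that $1\le\theta<2$. For integers $j\geq0$, let $\omega_j(x)=P_d^{(0,\theta j)}(2x-1)$. This is the Jacobi polynomial of degree $d$ for the weight $x^{\theta j}$ on $[0,1]$, normalized by $\omega_j(1)=1$. We use three classical properties \cite[Theorems 7.2 and 6.21.1, formula (4.3.2)]{Sz}. First,
\begin{equation}\label{eq:szego}
x^{\theta j/2}\,|\omega_j(x)|\le1\qquad(0\le x\le1).
\end{equation}
Second, the ordered zeros $z_{j,1},\dots,z_{j,d}$ lie in $(0,1)$, and each increases with $j$. Third, with $\alpha_{j,l}=z_{j,l}/(1-z_{j,l})$, the reversed polynomial is
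\[
\omega_j^*(x)=x^d\omega_j(1/x)=\prod_{l=1}^d\bigl(1+\alpha_{j,l}(1-x)\bigr)=\sum_{k=0}^d\binom dk\binom{d+\theta j}k(1-x)^k .
\]
Define
\[
Z_j=\int_0^1y^j\omega_j^*(y)\,{\rm d}y,\qquad H_j(x)=\frac1{Z_j}\int_0^xy^j\omega_j^*(y)\,{\rm d}y,\qquad H_{-1}=1 .
\]

\begin{fact}\label{fact:Z}
The sequence $Z_j$ decreases strictly to $0$, and $Z_j\geq3^d/(5(j+d+1))$.
\end{fact}
\begin{proof}
The beta integral and the Chu--Vandermonde identity give
\[
Z_j=\frac{{}_2F_1(-d,-d-\theta j;j+2;1)}{j+1}=\frac{(1+\theta)^d}{j+d+1}\prod_{i=1}^d\frac{j+\beta_i}{j+i},\qquad \beta_i=\frac{d+1+i}{1+\theta}.
\]
Since $\beta_i\geq\frac23i+\frac13(d+1-i)$, convexity gives $\sum_i\frac1{j+\beta_i}\le\sum_i\frac1{j+i}$ for real $j\geq0$. So the product is nonincreasing in $j$, and its limit is $1$. Finally, $(1+\theta)^d=3^d\bigl(1+\frac4{3d-1}\bigr)^{-d}\geq3^de^{-3/2}\geq3^d/5$.
\end{proof}

\begin{fact}\label{fact:order}
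For all $j\geq-1$, $H_j\geq H_{j+1}$ on $[0,1]$.
\end{fact}
\begin{proof}
The case $j=-1$ is clear. For $j\geq0$, put $b=d+\theta j$ and write
\[
Z_{j+1}\,(H_j-H_{j+1})'(x)=x^jD(1-x).
\]
The polynomial $D(u)$ has degree $d+1$ and a positive leading coefficient. For $0\le k\le d$, its $k$th coefficient divided by $\binom dk\binom{b+\theta}k$ is
\begin{equation}\label{eq:coeff}
\frac{Z_{j+1}}{Z_j}\,r_k-1+\frac{k}{d+1-k}\cdot\frac k{b+\theta+1-k},\qquad r_k=\binom bk\Big/\binom{b+\theta}k .
\end{equation}
The differences $r_k-r_{k+1}=\theta r_k/(b+\theta-k)$ are positive, and their successive ratios are $(b-k)/(b+\theta-k-1)\le1$. So $r_k$ is convex in $k$. The last term of (\ref{eq:coeff}) is a product of nonnegative increasing convex functions, so it is convex too.

Thus (\ref{eq:coeff}) is a convex sequence, and by Fact \ref{fact:Z} it is negative at $k=0$. The coefficients of $D$ therefore change sign exactly once. By Descartes' rule, $D$ has exactly one positive zero, and is negative before it and positive after it. Since $H_j-H_{j+1}$ vanishes at $0$ and $1$, it must first increase and then decrease on $[0,1]$. Hence it is nonnegative.
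\end{proof}

\begin{fact}\label{fact:limit}
$\Lambda(H_j\,p)\to0$ as $j\to\infty$.
\end{fact}
\begin{proof}
On $[0,1]$, $\omega_j^*$ is decreasing and at least $1$. Hence
\[
x^{j+1}\le H_j(x)\le\omega_j^*(0)\,x^{j+1},
\]
and $\omega_j^*(0)$ is a polynomial in $j$. Fix an integer $R\geq1$. By Fact \ref{fact:Z}, some $j_0$ has $H_{j_0}'(1)=1/Z_{j_0}>R$. So there is $\eta>0$ such that $H_j\le H_{j_0}\le x^R$ on $[1-\eta,1]$ for all $j\geq j_0$. On $[0,1-\eta]$, the displayed bound gives $H_j\le x^R$ for all large $j$.

For such $j$ and every $k\geq0$, both $x^k(H_j-x^{j+1})$ and $x^k(x^R-H_j)$ belong to $\Q_N$. Therefore $0\le\Lambda(x^kH_j)\le\Lambda(x^R)$. Now let $R\to\infty$.
\end{proof}

\begin{fact}\label{fact:piece}
Let $J\geq0$ be an integer, $\ell=\lfloor J/d\rfloor$ and $W=H_{J-1}-H_{J+\ell}$. Then
\[
\Lambda(Wp)\geq-40d(1+\pi d)\,3^{-d}\,(\ell+1)\,m_\ell .
\]
\end{fact}
\begin{proof}
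Put $j'=J+\ell$ and $\omega=\omega_{j'}$, and write $W=x^J(1-x)V$ with $V$ a polynomial. For $0\le j\le j'$, the substitution $y=1-t(1-x)$ gives
\[
\frac{1-H_j(x)}{(1-x)\,\omega^*(x)}=\frac1{Z_j}\int_0^1(1-t+tx)^j\prod_{l=1}^d\frac{1+t\alpha_{j,l}(1-x)}{1+\alpha_{j',l}(1-x)}\,{\rm d}t .
\]
As $t\alpha_{j,l}\le\alpha_{j',l}$, each quotient in the product is a convex combination of $1$ and $1/(1+\alpha_{j',l}(1-x))$. So the integrand is a power series in $x$ with nonnegative coefficients summing to $1$. The left side thus has norm $1/Z_j\le1/Z_{j'}$, and for $j=-1$ it is zero. Since $j'+d+1\le2d(\ell+1)$, Fact \ref{fact:Z} yields
\[
\|V/\omega^*\|\le2/Z_{j'}\le20d\,3^{-d}(\ell+1).
\]

Now divide with remainder: $Vp=\omega Q+R$, where $\deg R<d$. The zeros of $\omega$ lie inside the unit circle, so the Laurent series of $R/\omega$ on that circle contains only negative powers. Hence $\|Q\|\le\|Vp/\omega\|$. Moreover $\omega^*(x)/\omega(x)=B(1/x)$, where $B$ is the product in Lemma \ref{lem:blaschke} formed with the zeros of $\omega$. Therefore
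\[
\|Q\|\le\|V/\omega^*\|\,\|p\|\,\|B\|\le20d(1+\pi d)\,3^{-d}(\ell+1).
\]

By the choice of $\theta$, we have $\theta j'/2\le J(1-1/d)\le J-\ell$. So (\ref{eq:szego}) gives $x^J|\omega|\le x^\ell$ on $[0,1]$. Also,
\begin{equation}\label{eq:split}
0\le Wp=x^J(1-x)\,\omega Q+x^J(1-x)R .
\end{equation}
It follows that the polynomials
\[
x^k(1-x)\bigl(x^\ell\pm x^J\omega\bigr)\quad(k\geq0)\qquad\text{and}\qquad(1-x)\bigl(\|Q\|x^\ell+x^JR\bigr)
\]
are nonnegative. They vanish at $1$ and have at most $d+4=N$ terms, so $\Lambda$ is nonnegative on them. Since $m_{k+\ell}\le m_\ell$, the value of $\Lambda$ on each of the two summands in (\ref{eq:split}) is at least $-\|Q\|m_\ell$.
\end{proof}

To finish, set $J_0=0$, $\ell_i=\lfloor J_i/d\rfloor$ and $J_{i+1}=J_i+\ell_i+1$. Each of the $\ell_i+1$ integers $a\in[J_i,J_{i+1})$ satisfies $a\le2J_i$, so $\lfloor a/(2d)\rfloor\le\ell_i$. By (\ref{eq:masses}),
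\[
\sum_i(\ell_i+1)\,m_{\ell_i}\le\sum_{a\geq0}m_{\lfloor a/(2d)\rfloor}=2d .
\]
Summing Fact \ref{fact:piece} over $J=J_0,\dots,J_{I-1}$ gives
\[
\Lambda\bigl((1-H_{J_I-1})\,p\bigr)\geq-80d^2(1+\pi d)\,3^{-d}.
\]
By Fact \ref{fact:limit}, the left side tends to $\Lambda(p)$ as $I\to\infty$. \qed

\end{document}
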